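# A short proof of the convergence rates of FISTA with an adaptive non-monotone stepsize under the error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wang and Liu equipped FISTA, and its Chambolle–Dossal modification with parameter $a$, with an adaptive non-monotone stepsize. For convex composite problems satisfying the error bound condition, they obtained the rates $o(k^{-6})$ and $o(k^{-2(a+1)})$ for the function values, and $O(k^{-2})$ and $O(k^{-a})$ for the iterates. We give a short, self-contained proof of these rates and of the general theorem behind them, under the same assumptions on the problem and on the stepsize parameters. The proof consists of a one-step contraction and an exact identity for the FISTA parameters, and it needs no asymptotic expansions. The same contraction gives linear convergence when the methods are restarted at bounded intervals.

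**Keywords** FISTA · Adaptive non-monotone stepsize · Error bound · Convergence rate · Convex optimization

**Mathematics Subject Classification** 65K10 · 90C25

## 1 Introduction

This paper concerns the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x)$$

under three standing assumptions:

(A) $g:\mathbb R^n\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous.

(B) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L>0$.

(C) The set $X^*$ of minimizers of $F$ is nonempty. The minimum value is denoted by $F^*$.

Write $p_{\lambda g}(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$, where $\operatorname{prox}_{\lambda g}(z)$ minimizes $g+\frac1{2\lambda}\|\cdot-z\|^2$. A FISTA-type method starts from $y_1=x_0$ and computes

$$x_k=p_{\lambda_kg}(y_k),\qquad y_{k+1}=x_k+\gamma_k(x_k-x_{k-1}),\qquad k\ge1. \tag{1}$$

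FISTA itself, due to Beck and Teboulle [5], satisfies $F(x_k)-F^*=O(k^{-2})$. For $\gamma_k=\frac{k-1}{k+a}$ with $a>2$, Chambolle and Dossal [7] proved that the iterates converge, and Attouch and Peypouquet [2] improved the rate to $o(k^{-2})$. Convergence of the iterates for the original parameters was settled later, in [9] for smooth problems and in [6] for FISTA.

Faster rates require more of $F$. Wen, Chen and Pong [16] proved linear convergence under the error bound condition when $\sup\gamma_k<1$. When $\gamma_k\to1$, linear rates are known for strongly convex $f$ [4], and polynomial rates under growth conditions [3]. Wang and Peypouquet [15] obtained polynomial rates for inertial dynamics with Hessian-driven damping under the Polyak–Łojasiewicz inequality, and also studied related algorithms.

Liu, Wang and Liu [11] introduced a non-monotone stepsize strategy (NMS) that uses neither $L$ nor backtracking. Their main result, [11, Theorem 3.5 and Corollaries 3.1, 3.2], concerns (1) with these stepsizes under the error bound condition. It says that if $\gamma_k\le1$, $\gamma_k\to1$, and a nonnegative sequence $\{s_k\}$ eventually satisfies

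$$\frac{s_k-1}{s_{k+1}}\ge\gamma_k, \tag{2}$$

then $F(x_k)-F^*=o(s_k^{-2})$ and $\|x_k-x_{k-1}\|=O(s_k^{-1})$. For their two algorithms, FISTA_NMS and MFISTA_NMS, the rates are $o(k^{-6})$ and $o(k^{-2(a+1)})$ for the values, and $O(k^{-2})$ and $O(k^{-a})$ for the iterates.

The only earlier proof we know is the comparison method of [11], which the same authors developed for constant stepsizes in [12]. For FISTA, it verifies (2) for

$$s_k=(k-1)^3\Big/\Big(\int_1^{k-1}\frac{\ln x}{x^2}\,dx\Big)^2$$

by expanding both sides to order $k^{-2}\ln k$. These expansions are carried out in [12] for a constant stepsize and quoted in [11].

We keep the standard energy inequality and the weighted summation used in [11, 12], but reach the rates more directly. Once the function value is given slightly more weight in the energy, each step contracts the energy by the factor $\max\{\beta_k,q\}^2$. Here $q<1$ is a constant and $\beta_k=|\gamma_k|\sqrt{\lambda_k/\lambda_{k+1}}$. When $\beta_k\to1$, the rate is therefore given by the product of the $\beta_k$. (Products of extrapolation parameters also underlie the analysis of Attouch and Cabot [1].) For FISTA_NMS this product telescopes exactly, whatever the stepsizes are:

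$$\beta_k=\frac{s_k}{s_{k+1}},\qquad s_k=\lambda_k^{3/2}\,t_k^2(t_k-1),$$

where $t_k$ is the usual FISTA parameter. Since $t_k$ grows linearly, $s_k^2$ has order $k^6$.

This removes the expansions, the use of Stolz's theorem, the growth lemma for comparison sequences [11, Lemma 3.11], and the separate analysis of restarts. We also avoid proving that the stepsizes converge [11, Lemma 2.1] and comparing proximal residuals at different stepsizes [11, Lemma 3.9]. Beyond the subgradient inequality, the main proof uses only the optimality condition and the nonexpansiveness of the proximal map. The results of [11] that hold without the error bound condition are neither used nor reproved.

Section 2 treats the stepsizes. Section 3 proves the main result, Section 4 deduces linear convergence with restarts, and Section 5 concludes.

## 2 Adaptive non-monotone stepsize strategy

We recall the rule from [11].

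**Algorithm 1** (NMS) Fix $\lambda_1>0$ and $0<\mu_1<\mu_0<1$, and let $E_k\ge0$ with $\sum_kE_k<\infty$. If

$$\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle\le\frac{\mu_0}{\lambda_k}\|x_k-y_k\|^2, \tag{3}$$

put $\lambda_{k+1}=(1+E_k)\lambda_k$. Otherwise put

$$\lambda_{k+1}=\frac{\mu_1\|x_k-y_k\|^2}{\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle}.$$

As in [11, Remark 3.1], we require throughout that $\mu_0<1/2$ unless $f$ is quadratic. Put $\theta=\mu_0/2$ if $f$ is quadratic and $\theta=\mu_0$ otherwise, so that $\theta<1/2$ in both cases.

**Lemma 2.1** *Every $\lambda_k$ lies between $\lambda_{\min}=\min\{\lambda_1,\mu_1/L\}$ and $\lambda_{\max}=\lambda_1\prod_j(1+E_j)<\infty$. Moreover, there is $k_0$ such that (3) holds, and hence $\lambda_{k+1}\ge\lambda_k$, for all $k\ge k_0$.*

*Proof* When (3) fails, $\mu_1/L\le\lambda_{k+1}\le(\mu_1/\mu_0)\lambda_k$. So if (3) has failed $N$ times before iteration $k$, then

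$$\lambda_{\min}\le\lambda_k\le(\mu_1/\mu_0)^N\lambda_{\max}.$$

This bounds both $\lambda_k$ and $N$. □

## 3 FISTA-type algorithms with the adaptive non-monotone stepsize

**Algorithm 2** Run (1) with real parameters $\gamma_k$, computing $\lambda_{k+1}$ from $x_k$ and $y_k$ by Algorithm 1.

The two instances studied in [11] take $t_1=1$ and $\gamma_k=(t_k-1)/t_{k+1}$, with

$$\text{FISTA\_NMS:}\qquad t_{k+1}=\frac{1+\sqrt{1+4(\lambda_k/\lambda_{k+1})t_k^2}}2, \tag{4}$$

$$\text{MFISTA\_NMS:}\qquad t_{k+1}=t_k+\frac1a,\quad\text{so that}\quad\gamma_k=\frac{k-1}{k+a}. \tag{5}$$

In [11] the second method is defined for $a>2$. We allow any $a>0$, as [12] does for constant stepsizes.

**Notation 3.1** For $k\ge1$, let

$$v_k=F(x_k)-F^*,\qquad \delta_k=\frac{\|x_k-x_{k-1}\|^2}{2\lambda_k},\qquad \beta_k=|\gamma_k|\sqrt{\frac{\lambda_k}{\lambda_{k+1}}}.$$

The optimality condition for the proximal step gives

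$$\zeta_k:=\frac{y_k-x_k}{\lambda_k}-\nabla f(y_k)\in\partial g(x_k),\qquad \psi_k:=\nabla f(x_k)+\zeta_k\in\partial F(x_k).$$

We begin with the usual energy inequality (cf. [5, 7, 11]).

**Lemma 3.1** *For Algorithm 2 there is $\sigma>0$ such that*

$$v_{k+1}+\delta_{k+1}+2\sigma\|\psi_{k+1}\|^2\le v_k+\beta_k^2\delta_k\qquad\text{for all }k\ge k_0. \tag{6}$$

*Proof* Abbreviate $x=x_{k+1}$, $y=y_{k+1}$, $\lambda=\lambda_{k+1}$, and put $D=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Adding the subgradient inequalities for $f$ at $y$ and for $g$ at $x$ gives

$$\begin{aligned}
F(x_k)&\ge f(y)+\langle\nabla f(y),x_k-y\rangle+g(x)+\langle\zeta_{k+1},x_k-x\rangle\\
&=F(x)-D+\frac1\lambda\langle x-y,x-x_k\rangle\\
&=F(x)-D+\frac{\|x-y\|^2+\|x-x_k\|^2-\|y-x_k\|^2}{2\lambda}.
\end{aligned}$$

Since $y-x_k=\gamma_k(x_k-x_{k-1})$, this reads

$$v_{k+1}+\delta_{k+1}+\Big(\frac{\|x-y\|^2}{2\lambda}-D\Big)\le v_k+\beta_k^2\delta_k. \tag{7}$$

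By convexity $D\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$, and $D$ is exactly half of this inner product when $f$ is quadratic. Hence (3) gives $D\le\theta\|x-y\|^2/\lambda$, and the bracket in (7) is at least $\frac{1-2\theta}{2\lambda_{\max}}\|x-y\|^2$. Finally, $\|\psi_{k+1}\|\le(L+1/\lambda_{\min})\|x-y\|$, which gives (6). □

### 3.1 A contraction under the error bound condition

**Assumption 3.1** (*Error bound condition*, as in [11]) For each $\xi\ge F^*$ there are $\varepsilon,\tau>0$ such that every $x$ with $F(x)\le\xi$ and $\|p_{\frac1Lg}(x)-x\|<\varepsilon$ satisfies

$$\operatorname{dist}(x,X^*)\le\tau\|p_{\frac1Lg}(x)-x\|.$$

Error bounds are known to imply inequalities of Polyak–Łojasiewicz type (see [8, 10]). We prove the form we need.

**Lemma 3.2** *Under Assumption 3.1, for each $\xi\ge F^*$ there is $C>0$ such that $F(x)-F^*\le C\|\psi\|^2$ whenever $F(x)\le\xi$ and $\psi\in\nabla f(x)+\partial g(x)$.*

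*Proof* We have $x=\operatorname{prox}_{\frac1Lg}\big(x+\frac1L(\psi-\nabla f(x))\big)$, so nonexpansiveness gives $\|p_{\frac1Lg}(x)-x\|\le\|\psi\|/L$. If $\|\psi\|<L\varepsilon$, then by convexity and the error bound,

$$F(x)-F^*\le\|\psi\|\operatorname{dist}(x,X^*)\le\frac\tau L\|\psi\|^2.$$

Otherwise $F(x)-F^*\le\xi-F^*\le\frac{\xi-F^*}{(L\varepsilon)^2}\|\psi\|^2$. □

**Theorem 3.1** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 2 with $\beta_k\le1$ for all large $k$. Then there is $q\in\,]0,1[$ with the following property. If a nonnegative sequence $\{s_k\}$ satisfies*

$$s_{k+1}\max\{\beta_k,q\}\le s_k\qquad\text{for all large }k, \tag{8}$$

*then*

$$\sum_{k\ge1}s_k^2\big(F(x_k)-F^*\big)<\infty\qquad\text{and}\qquad\sup_{k\ge1}s_k\|x_k-x_{k-1}\|<\infty. \tag{9}$$

*Proof* By (6), $v_k+\delta_k$ is eventually nonincreasing, so $\xi=\sup_{k\ge1}F(x_k)$ is finite. Lemma 3.2 then gives $c>0$ with $cv_k\le\sigma\|\psi_k\|^2$ for all $k\ge1$. Put

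$$W_k=(1+c)v_k+\delta_k,\qquad q=(1+c)^{-1/2}.$$

For $k\ge k_0$, inequality (6) yields the contraction

$$W_{k+1}+cv_{k+1}\le v_k+\beta_k^2\delta_k\le\max\{\beta_k,q\}^2\,W_k. \tag{10}$$

Multiplying by $s_{k+1}^2$ and using (8), we get, for all large $k$,

$$s_{k+1}^2W_{k+1}+c\,s_{k+1}^2v_{k+1}\le s_k^2W_k.$$

Hence $\sum_ks_k^2v_k<\infty$ and $s_k^2W_k$ is bounded. Since $\|x_k-x_{k-1}\|^2\le2\lambda_{\max}W_k$, this proves (9). □

Condition (2) implies $s_{k+1}\gamma_k\le s_k$, so the next statement contains [11, Theorem 3.5].

**Corollary 3.1** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 2 with $\gamma_k\le1$ and $\gamma_k\to1$. If $s_k>0$ and $s_{k+1}\gamma_k\le s_k$ for all large $k$, then*

$$F(x_k)-F^*=o(s_k^{-2})\qquad\text{and}\qquad\|x_k-x_{k-1}\|=O(s_k^{-1}).$$

*Proof* For large $k$, Lemma 2.1 gives $\beta_k\le\gamma_k\le1$, so Theorem 3.1 applies. Eventually $q\le\gamma_k$ as well, and then (8) holds. □

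### 3.2 Convergence rates of FISTA_NMS and MFISTA_NMS

The next two statements are [11, Corollaries 3.1 and 3.2].

**Corollary 3.2** *Under Assumption 3.1, the iterates of FISTA_NMS converge to some $\bar x\in X^*$, and*

$$F(x_k)-F^*=o(k^{-6}),\qquad\|x_k-x_{k-1}\|=O(k^{-3}),\qquad\|x_k-\bar x\|=O(k^{-2}).$$

*Proof* Put $w_k=\sqrt{\lambda_k}\,t_k$. By (4), $t_k\ge1$ and

$$w_{k+1}\big(w_{k+1}-\sqrt{\lambda_{k+1}}\big)=w_k^2,\qquad \beta_k=\frac{w_k-\sqrt{\lambda_k}}{w_{k+1}}. \tag{11}$$

The first identity shows that $w_{k+1}>w_k$, and then that

$$w_{k+1}-w_k=\sqrt{\lambda_{k+1}}\,\frac{w_{k+1}}{w_{k+1}+w_k}\in\Big[\tfrac12\sqrt{\lambda_{\min}},\sqrt{\lambda_{\max}}\Big].$$

Thus $w_k=\Theta(k)$ and $0<1-\beta_k=O(1/k)$. Take $s_k=w_k^2(w_k-\sqrt{\lambda_k})=\Theta(k^3)$. By (11),

$$s_{k+1}\beta_k=w_{k+1}\big(w_{k+1}-\sqrt{\lambda_{k+1}}\big)\big(w_k-\sqrt{\lambda_k}\big)=s_k.$$

As $\beta_k\to1$, condition (8) holds, and Theorem 3.1 gives the first two rates.

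It follows that $\sum_{j>k}\|x_j-x_{j-1}\|=O(k^{-2})$, so $x_k$ converges at this rate to some $\bar x$. By lower semicontinuity, $F(\bar x)=F^*$. □

**Corollary 3.3** *Under Assumption 3.1, the iterates of MFISTA_NMS with $a>0$ converge to some $\bar x\in X^*$, and*

$$F(x_k)-F^*=o(k^{-2(a+1)}),\qquad\|x_k-x_{k-1}\|=O(k^{-(a+1)}),\qquad\|x_k-\bar x\|=O(k^{-a}).$$

*Proof* Take $s_k=(k+a-1)^{a+1}$, the weights used in [11, 12] for $a\ge1$. By Bernoulli's inequality,

$$\frac{s_k}{s_{k+1}}=\Big(1-\frac1{k+a}\Big)^{a+1}\ge1-\frac{a+1}{k+a}=\gamma_k.$$

Apply Corollary 3.1, and sum the increments as in the previous proof. □

The following remarks are not needed for the proofs.

**Remark 3.1** The rates for the iterates cannot be improved. Take $n=1$, $f=0$, $L=1$ and $g(x)=\max\{x,0\}$, so that Assumption 3.1 holds with $\varepsilon=\tau=1$. Let $\lambda_1=1$, $E_k=0$ and $x_0=2$. Both methods give $x_1=1$, $x_2=0$, and $x_k=y_k<0$ for $k\ge3$. Hence

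$$x_{k-1}-x_k=\gamma_2\cdots\gamma_{k-1}.$$

This product is $s_2/s_k=\Theta(k^{-3})$ for (4) and $\Theta(k^{-(a+1)})$ for (5). So $|x_k-\bar x|$ has exact order $k^{-2}$ and $k^{-a}$, respectively. In particular, the $o(k^{-a})$ in the concluding section of [11] should read $O(k^{-a})$, as it does in [11, Corollary 3.2].

**Remark 3.2** The analysis of FISTA_NMS in [11] uses $\gamma_k\le1$, which can fail for a general summable sequence $\{E_k\}$. Indeed, $\gamma_k=\beta_k\sqrt{1+E_k}$ for $k\ge k_0$, and $1-\beta_k=O(1/k)$. If $E_k=k^{-1/2}$ when $k$ is a power of two and $E_k=0$ otherwise, then $\gamma_k>1$ infinitely often. Corollary 3.2 covers this case, because it needs only $\beta_k\le1$.

**Remark 3.3** The results also hold with a constant stepsize $\lambda\in\,]0,1/L]$ in place of NMS. This includes the endpoint $1/L$, which [12] excludes. Only the bound on the bracket in (7) needs a different argument.

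The function $h=\frac1{2\lambda}\|\cdot\|^2-f$ is convex with $\frac1\lambda$-Lipschitz gradient. By [13, Theorem 2.1.5], every such function satisfies

$$h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\frac\lambda2\|\nabla h(x)-\nabla h(y)\|^2.$$

The left side is the bracket in (7), and $\nabla h(y)-\nabla h(x)=\psi_{k+1}$. So (6) holds with $\sigma=\lambda/4$. A related refined descent inequality, without extrapolation, appears in [17].

## 4 Restart FISTA algorithms with the adaptive non-monotone stepsize

A restart at iteration $k$ resets $t_k$ to $1$ before (4) or (5) is applied. We assume that a restart occurs at least once in every $K$ consecutive iterations, for a fixed $K$. Further restarts may occur at any time, for example by the gradient test of O'Donoghue and Candès [14]. This covers the restart algorithms of [11], so the next statement contains [11, Theorem 4.1].

**Theorem 4.1** *Let Assumption 3.1 hold, and let FISTA_NMS or MFISTA_NMS be restarted in this way. Then there are $\rho\in\,]0,1[$ and $\bar x\in X^*$ such that*

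$$F(x_k)-F^*=o(\rho^{2k})\qquad\text{and}\qquad\|x_k-\bar x\|=O(\rho^k).$$

*Proof* Let $t_k$ denote the value after any reset, and let $t_k^+$ be the value computed from it by (4) or (5). Thus $\gamma_k=(t_k-1)/t_k^+$ and $t_{k+1}\in\{1,t_k^+\}$. For $k\ge k_0$ we have $\lambda_k\le\lambda_{k+1}$, and so

$$t_k\sqrt{\lambda_k/\lambda_{k+1}}\le t_k^+\le t_k+m,$$

where $m=1$ for (4) and $m=1/a$ for (5). The upper bound gives $t_k\le T:=1+Km$ for large $k$. The lower bound then gives $\beta_k\le1-1/t_k\le1-1/T$.

Apply Theorem 3.1 with $s_k=\rho^{-k}$, where $\rho=\max\{q,1-1/T\}$. This gives the rate for the values and $\|x_k-x_{k-1}\|=O(\rho^k)$. Summing the increments and using lower semicontinuity completes the proof. □

## 5 Conclusion

Under the error bound condition, the rates of [11] follow from the single contraction (10). For FISTA_NMS and MFISTA_NMS, the contraction factor is eventually $\beta_k^2$. The identity (11) and Bernoulli's inequality turn this into the exponents $6$ and $2(a+1)$. Restarts at bounded intervals keep $\beta_k$ away from one, and the same contraction then gives linear convergence.

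## References

1. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
2. Attouch, H., Peypouquet, J.: The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM J. Optim. **26**, 1824–1834 (2016)
3. Aujol, J.-F., Dossal, C., Labarrière, H., Rondepierre, A.: Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv:2407.17063
4. Bao, C., Chen, L., Li, J.: The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
6. Boţ, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715
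7. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
8. Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948 (2018)
9. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513
10. Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636
11. Liu, H., Wang, T., Liu, Z.: Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems. Comput. Optim. Appl. **83**, 651–691 (2022)
12. Liu, H., Wang, T., Liu, Z.: Convergence rate of inertial forward-backward algorithms based on the local error bound condition. arXiv:2007.07432
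13. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
14. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)
15. Wang, Z., Peypouquet, J.: Fast convex optimization via inertial systems with asymptotically vanishing viscosity and Hessian-driven damping. arXiv:2506.21730
16. Wen, B., Chen, X., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim. **27**, 124–145 (2017)
17. Zhang, X., Zhang, H.: A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181
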